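# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE TRUST REGION SQP METHOD OF YAMASHITA AND DAN

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita and Dan (2005) proved that their trust region sequential quadratic programming (SQP) method either stops at a KKT point or has one among its accumulation points. We give a short, self-contained proof of this theorem. As they do, we assume twice continuously differentiable functions, feasible convex QP subproblems whose multipliers are dominated by fixed penalty parameters, a compact level set of the penalty function, and bounded subproblem matrices, those of the convex QP being uniformly positive definite. Their bounds on the Newton direction and its multipliers are not needed. One estimate, combined with the classical argument on the radius, replaces their four lemmas and the case analyses in them.

**Keywords:** Nonlinear programming, sequential quadratic programming method, trust region, global convergence

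## 1. Introduction

We are concerned with the problem

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & g_j(x)=0\ \ (j\in J_E),\qquad g_j(x)\ge 0\ \ (j\in J_I),
\end{array}
\tag{1.1}
$$

where $J_E$ and $J_I$ are disjoint finite sets, and $f$ and all $g_j$ are twice continuously differentiable functions on $\Re^n$.

Yamashita and Dan [11] designed a trust region SQP method for (1.1) that solves one convex QP and one linear system per iteration. Their main result [11, Theorem 4.1] states that, under the assumptions summarized in the abstract and two bounds related to the linear system, some accumulation point of the iterates is a KKT point. The proof runs through four lemmas. These separate cases according to the signs of the constraint values, the sign of the curvature, the limiting behavior of the radii, and the number of radius reductions. The final passage to the limit fixes an active set and separates two more cases.

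We know of no other proof for this method. Related penalty methods were analyzed by Fletcher [4], by Byrd, Gould, Nocedal and Waltz [1], and by Gould and Robinson [5, 6]. The methods of [5, 6] are the closest, since they also take a Cauchy step along the solution of a convex QP. The usual route to results of this kind comes from unconstrained optimization [2, 9], and Rieussec and Bastin [10] give a recent general form of it. One estimates the Cauchy decrease, shows that small radii give successful steps, bounds the radius from below, and then treats finitely and infinitely many successful iterations in turn. Curtis, Lubberts and Robinson [3] obtain a concise analysis by tying the radius to the gradient norm, but this changes the algorithm.

We leave the algorithm of [11] unchanged and shorten the proof by three observations.

- The step size in [11], defined as the least of three numbers, minimizes a convex quadratic lying above the model. It is enough to evaluate this quadratic at one test point. We need neither an estimate of the step size nor an upper bound on the search direction.
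- The test point can be chosen so that the predicted decrease is at least twice the Taylor error bound. The same inequality then keeps the radius away from zero and drives the penalty function down.
- The KKT conditions of the convex QP alone yield those of (1.1) in the limit. The Newton direction and the active sets can therefore be ignored.

The ingredients are classical, and our contribution is their arrangement. The descent inequality (4.3) goes back to Han [8]. It and the convexity bound that follows it correspond to Lemmas 4.1 and 4.2 of [11]. Comparison with a test step is a familiar device (see, e.g., [4]), and the contradiction drawn from a lower bound on the radius is standard [2, 9]. Our passage to the limit is that of the second case in [11], which turns out to suffice. Every one of these steps is proved below.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 contains the whole proof, and Section 5 comments on its scope.

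## 2. Preliminaries

Let $J=J_E\cup J_I$, and let $\|\cdot\|$ be a fixed norm on $\Re^n$. With $L(x,y)=f(x)-\sum_{j\in J}y_jg_j(x)$, the KKT conditions of (1.1) read

$$
\nabla_xL(x,y)=0,\qquad g_j(x)=0\ \ (j\in J_E),\qquad g_j(x)\ge0,\ \ y_j\ge0,\ \ y_jg_j(x)=0\ \ (j\in J_I).
\tag{2.1}
$$

Put $v_j(u)=|u|$ for $j\in J_E$ and $v_j(u)=\max\{0,-u\}$ for $j\in J_I$. Each $v_j$ is convex and 1-Lipschitz. For fixed parameters $\rho_j>0$, the penalty function and its two models at an iterate $x_k$ are

$$
\begin{aligned}
F(x)&=f(x)+\sum_{j\in J}\rho_jv_j(g_j(x)),\\
F_l(x_k;d)&=f(x_k)+\nabla f(x_k)^Td+\sum_{j\in J}\rho_jv_j\big(g_j(x_k)+\nabla g_j(x_k)^Td\big),\\
F_q(x_k;d)&=F_l(x_k;d)+\tfrac12d^TG_kd,
\end{aligned}
$$

where $G_k$ is a symmetric matrix supplied by the algorithm. Subtracting $F(x_k)$ from $F(x_k+d)$, $F_l(x_k;d)$ and $F_q(x_k;d)$ gives $\Delta F(x_k;d)$, $\Delta F_l(x_k;d)$ and $\Delta F_q(x_k;d)$, respectively.

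The first subproblem uses a positive definite diagonal matrix $D_k$:

$$
\begin{array}{ll}
\text{minimize} & \frac12d^TD_kd+\nabla f(x_k)^Td\\
\text{subject to} & g_j(x_k)+\nabla g_j(x_k)^Td=0\ \ (j\in J_E),\\
& g_j(x_k)+\nabla g_j(x_k)^Td\ge0\ \ (j\in J_I).
\end{array}
\tag{2.2}
$$

As in [11], it is assumed to be feasible at every iteration. We write $d_k$ for its solution and $z_k$ for its multiplier vector; these are $\Delta x_k^{SD}$ and $y_{k+1}^{SD}$ in [11]. They satisfy

$$
D_kd_k+\nabla f(x_k)=\sum_{j\in J}z_{k,j}\nabla g_j(x_k),
\tag{2.3}
$$

$$
v_j\big(g_j(x_k)+\nabla g_j(x_k)^Td_k\big)=0\quad(j\in J),
\tag{2.4}
$$

$$
z_{k,j}\big(g_j(x_k)+\nabla g_j(x_k)^Td_k\big)=0\quad(j\in J),\qquad z_{k,j}\ge0\quad(j\in J_I).
\tag{2.5}
$$

Let $A_k\subseteq J$ index the constraints of (2.2) that are active at $d_k$. The second subproblem is the following linear system for a Newton direction $d_k^N$ and multipliers $z_k^N$:

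$$
\begin{gathered}
G_kd_k^N+\nabla f(x_k)=\sum_{j\in J}z^N_{k,j}\nabla g_j(x_k),\\
g_j(x_k)+\nabla g_j(x_k)^Td_k^N=0\ \ (j\in A_k),\qquad z^N_{k,j}=0\ \ (j\notin A_k).
\end{gathered}
\tag{2.6}
$$

## 3. Algorithm

In this notation the method of [11] takes the following form. A quotient with zero denominator is read as $+\infty$.

**Algorithm TRSQP**

**Step 0.** Choose $x_0$, $D_0$, $G_0$, $\delta_0>0$ and $M>1$, and let $k=0$.

**Step 1.** Obtain $(d_k,z_k)$ from (2.2) and $(d_k^N,z_k^N)$ from (2.6), altering $G_k$ if necessary so that

$$
\|d_k^N\|\le M\|d_k\|.
\tag{3.1}
$$

**Step 2.** Let $y_{k+1}=z_k^N$ if $z^N_{k,j}\ge0$ for all $j\in J_I$, and let $y_{k+1}=z_k$ otherwise. Stop if (2.1) holds at $(x_k,y_{k+1})$.

**Step 3.** Choose a trial step $s_k$ with

$$
\|s_k\|\le\delta_k,
\tag{3.2}
$$

$$
\|s_k\|\le M\|d_k\|,
\tag{3.3}
$$

$$
\Delta F_q(x_k;s_k)\le\tfrac12\Delta F_q(x_k;\alpha_k^*d_k),
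\tag{3.4}
$$

where

$$
\alpha_k^*=\min\left\{1,\ \frac{\delta_k}{\|d_k\|},\ \frac{-\Delta F_l(x_k;d_k)}{\max\{0,d_k^TG_kd_k\}}\right\}.
\tag{3.5}
$$

**Step 4.** Update the radius by

$$
\delta_{k+1}=
\begin{cases}
\delta_k/2 & \text{if }\Delta F(x_k;s_k)>\frac14\Delta F_q(x_k;s_k),\\
2\delta_k & \text{if }\Delta F(x_k;s_k)\le\frac34\Delta F_q(x_k;s_k),\\
\delta_k & \text{otherwise.}
\end{cases}
$$

**Step 5.** Let $x_{k+1}=x_k+s_k$ if $\Delta F(x_k;s_k)\le0$, and let $x_{k+1}=x_k$ otherwise. Choose $D_{k+1}$, put $G_{k+1}=\nabla_x^2L(x_{k+1},y_{k+1})$, increase $k$ by one and return to Step 1. □

From now on, $G_k$ denotes the matrix after any alteration in Step 1.

## 4. Global Convergence of the Algorithm

If the algorithm stops, it does so at a KKT point. We therefore consider an infinite run, under the following hypotheses.

**Assumption 4.1**

**(1)** *$|z_{k,j}|\le\rho_j$ for all $k$ and all $j\in J$.*

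**(2)** *The level set $\Omega=\{x\in\Re^n\mid F(x)\le F(x_0)\}$ is compact.*

**(3)** *The sequences $\{D_k\}$ and $\{G_k\}$ are bounded, and $\{D_k\}$ is uniformly positive definite.*

These are implied by Assumption 4.1 of [11], which also requires strict inequality in (1), boundedness of $\{z_k^N\}$, and (3.1).

By Step 5, $\{F(x_k)\}$ is nonincreasing. Hence the iterates stay in $\Omega$, and $\{F(x_k)\}$ is bounded below. We fix one constant $C\ge1$ such that, for all $k$,

$$
d^TD_kd\ge\|d\|^2/C,\qquad d^TG_kd\le C\|d\|^2\qquad(d\in\Re^n),
\tag{4.1}
$$

$$
\Delta F(x_k;s)\le\Delta F_q(x_k;s)+C\|s\|^2\qquad(\|s\|\le1).
\tag{4.2}
$$

Assumption 4.1 (3) provides (4.1). For (4.2), the Hessians of $f$ and $g_j$ are bounded within distance 1 of $\Omega$, and each $v_j$ is 1-Lipschitz. Taylor's theorem thus gives $F(x_k+s)-F_l(x_k;s)=O(\|s\|^2)$ uniformly in $k$, and the term $\frac12s^TG_ks$ is of the same order.

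**Lemma 4.1** *Under Assumption 4.1, if $\eta>0$ and $\|d_k\|\ge5C^2\eta$, then*

$$
\Delta F_q(x_k;s_k)\le-2C\min\{\delta_k,\eta\}^2.
$$

**Proof:** Using (2.4), and then (2.3) and (2.5), we obtain

$$
\begin{aligned}
\Delta F_l(x_k;d_k)&=\nabla f(x_k)^Td_k-\sum_{j\in J}\rho_jv_j(g_j(x_k))\\
&=-d_k^TD_kd_k-\sum_{j\in J}\big[z_{k,j}g_j(x_k)+\rho_jv_j(g_j(x_k))\big]\ \le\ -\|d_k\|^2/C.
\end{aligned}
\tag{4.3}
$$

Each bracket is nonnegative because $|z_{k,j}|\le\rho_j$, with $z_{k,j}\ge0$ for $j\in J_I$.

The function $\Delta F_l(x_k;\cdot)$ is convex and vanishes at $0$. So, for $0\le\alpha\le1$,

$$
\Delta F_q(x_k;\alpha d_k)\le\varphi(\alpha):=\alpha\,\Delta F_l(x_k;d_k)+\tfrac12\alpha^2\max\{0,d_k^TG_kd_k\}.
$$

Since $\varphi'(0)<0$, formula (3.5) says exactly that $\alpha_k^*$ minimizes $\varphi$ on $[0,\min\{1,\delta_k/\|d_k\|\}]$. With $t=\min\{\delta_k,\eta\}$, this interval contains $t/\|d_k\|$. Therefore (3.4), (4.3), (4.1) and $\|d_k\|\ge5C^2t$ give

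$$
2\Delta F_q(x_k;s_k)\le\varphi(\alpha_k^*)\le\varphi\!\left(\frac{t}{\|d_k\|}\right)\le-\frac{t\|d_k\|}{C}+\frac{Ct^2}{2}\le-4Ct^2.\qquad\square
$$

**Theorem 4.1** *Let Algorithm TRSQP generate an infinite sequence $\{x_k\}$, and let Assumption 4.1 hold. Then $\liminf_{k\to\infty}\|d_k\|=0$, and $\{x_k\}$ has an accumulation point $x^*$ that satisfies the KKT conditions (2.1) with some multiplier $y^*$.*

**Proof:** Suppose that $\liminf_{k\to\infty}\|d_k\|>0$. Choose $\eta\in(0,1]$ and $N$ such that $\|d_k\|\ge5C^2\eta$ for all $k\ge N$, and consider only these $k$. If $\delta_k\le\eta$, then (3.2), (4.2) and Lemma 4.1 give

$$
\Delta F(x_k;s_k)\le\Delta F_q(x_k;s_k)+C\delta_k^2\le\tfrac12\Delta F_q(x_k;s_k)<0,
$$

so Step 4 does not halve the radius. Hence $\delta_k\ge r:=\min\{\delta_N,\eta/2\}$ throughout. In particular, there are infinitely many iterations at which the radius is not halved. At each of them, Step 4 and Lemma 4.1 give

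$$
\Delta F(x_k;s_k)\le\tfrac14\Delta F_q(x_k;s_k)\le-\tfrac12Cr^2,
$$

and Step 5 accepts the step. This is impossible, because $\{F(x_k)\}$ is nonincreasing and bounded below.

Thus $d_k\to0$ along a subsequence. Since $\{x_k\}$ and $\{z_k\}$ are bounded, we may assume that $(x_k,z_k)\to(x^*,y^*)$ along it. Since $\{D_k\}$ is bounded, (2.3)–(2.5) become (2.1) in the limit. □

This proves Theorem 4.1 of [11] in full. The two remarks below are supplements.

**Remark 4.1** The proof in [11] takes $y^*$ as a limit of the multipliers $y_{k+1}$ of Step 2. This is also possible here if, as in [11], (3.1) holds and $\{z_k^N\}$ is bounded. If $y_{k+1}=z_k$ infinitely often along our subsequence, there is nothing to prove. Otherwise $y_{k+1}=z_k^N$ eventually, and these vectors have the required signs. By (3.1), $d_k^N\to0$ along the subsequence. Passing to a further subsequence on which $z_k^N$ converges, we obtain stationarity and complementarity from (2.6). Feasibility of $x^*$ is already known. □

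**Remark 4.2** Under Assumption 4.1, the usual counting argument (cf. [7]) makes the proof quantitative. Let $0<\eta\le\min\{1,2\delta_0\}$, and suppose that $\|d_k\|\ge5C^2\eta$ for $0\le k<K$. The proof applies with $N=0$ and $r=\eta/2$. So the number $S$ of these iterations at which the radius is not halved is at most $8(F(x_0)-\min_\Omega F)/(C\eta^2)$. From $\eta/2\le\delta_K\le2^{S}2^{-(K-S)}\delta_0$ we get

$$
K\le\frac{16\,(F(x_0)-\min_\Omega F)}{C\eta^2}+\log_2\frac{2\delta_0}{\eta}.
$$

Hence an iterate with $\|d_k\|<\epsilon$ appears within $O(\epsilon^{-2})$ iterations as $\epsilon\to0$. □

## 5. Concluding Remarks

The global convergence theorem of Yamashita and Dan follows from one estimate with one constant. The proof of Theorem 4.1 uses neither (2.6), (3.1), (3.3) nor the diagonal form of $D_k$. It therefore covers any way of computing $s_k$ that respects (3.2) and (3.4).

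Like the original theorem, ours concerns fixed penalty parameters and feasible subproblems (2.2), and it asserts only that some accumulation point is a KKT point. We make no claim about the others. Step 5 accepts steps with arbitrarily small decrease, and Yuan [12] showed that unconstrained trust region methods with such an acceptance rule can have nonstationary accumulation points.
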